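\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\bar\theta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{Variance-Limited Scaling Without Smoothness:\\ The $1/D$ Law for ReLU Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When a fixed network is trained on $D$ examples, its test loss is observed to approach the infinite-data value at rate $1/D$. Bahri, Dyer, Kaplan, Lee and Sharma proved this variance-limited law for polynomial models trained for a fixed number of steps. We remove both restrictions. Our main theorem allows discontinuous gradients, loses no logarithm, and is uniform in time whenever the linear response of population training is bounded. It gives the law for ReLU networks of any depth on piecewise Lipschitz data, after any fixed number of steps, for almost every initialization and learning rate. Classification error obeys the same law. When the activation boundaries move during training, we compute the coefficient of $1/D$ exactly. It contains a surface term that is missed by setting the second derivative of the ReLU to zero. If population training converges to a nondegenerate minimum, the law holds uniformly over all training times. If the minimum is degenerate only through the rescaling symmetry of ReLU units, it holds for nearly $D^2$ steps.
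\end{abstract}

The test loss of a trained network tends to fall as a power of the dataset size $D$ \cite{hestness,kaplan}. Bahri et al.\ \cite{bahri} sorted such laws into four regimes. In the \emph{variance-limited} dataset regime, the number of parameters $P$ is fixed and $D$ grows. There they predict the exponent $\alpha_D=1$ regardless of architecture, and they observe it in ReLU networks trained by full-batch gradient descent. Their proof does not cover those networks. Why should the law survive when the gradient is discontinuous? Is its coefficient the one that a Taylor expansion predicts? Does it last until training has converged?

We answer these questions by showing that the law needs smoothness only of the \emph{population} gradient. The gradient of an individual example may jump, provided that few examples jump in any small region of parameter space.

\section{Variance-limited scaling for non-smooth networks}

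\subsection{Fixed training time}
Theorem~1 of \cite{bahri} assumes that the central moments of the trained output $f_T$ are $\cO(\epsilon)$. It concludes that a smooth loss satisfies $\E[\ell(f_T)]-\ell(\E[f_T])=\cO(\epsilon)$. To obtain a scaling law, one must verify this assumption with $\epsilon=1/D$. One must also show that $\E[f_T]$ is within $\cO(1/D)$ of its infinite-data value. Both steps are carried out in \cite{bahri} when the network and the loss are polynomial in the weights.

For ReLU networks the second step is the difficult one. Sampling noise moves the weights by about $D^{-1/2}$, which switches the activation pattern of about $\sqrt D$ training examples. The resulting error in the linearized dynamics is typically of order $D^{-3/4}$, much larger than the effect we want to measure. We show that its mean is nevertheless $\cO(1/D)$.

\subsection{Training to convergence}
Estimates that proceed one step at a time deteriorate exponentially with the number of steps. For late times, \cite{bahri} gives an informal argument in one dimension. A proof must exclude the possibility that training settles where the empirical gradient is unusually irregular. We do so by resampling the examples responsible for the irregularity.

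\subsection{Summary of contributions}
\begin{enumerate}
\item We prove a $1/D$ law for gradient descent with discontinuous gradients. It compares the loss directly with its infinite-data value and derives concentration instead of assuming it (Theorem~\ref{thm:main}).
\item We verify its hypotheses for ReLU networks at any fixed time, for almost every initialization and learning rate (Theorem~\ref{thm:relu}).
\item We compute the coefficient of $1/D$, with remainder $\cO(D^{-3/2}\log^3D)$, when the activation boundaries move (Theorem~\ref{thm:coef}).
\item We prove the law uniformly in time when population training converges to a minimum that is nondegenerate, or nondegenerate up to rescaling, and we identify the late-time coefficient (Theorem~\ref{thm:late}).
\end{enumerate}

\subsection{Related works}
Much of the theory following \cite{bahri} concerns random feature models \cite{maloney,defilippis}, which are linear in the trained parameters. Corrections in the width of trained networks are studied in \cite{dyer,mosig}. Han and Imaizumi \cite{han} describe gradient descent for finite-width networks with smooth activations. They report numerically that, for ReLU, their correction terms cannot be obtained by setting the second derivative to zero. The sensitivity of ReLU training to finite perturbations is studied in \cite{li}.

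Uniform convergence of gradients \cite{mei,awasthi} compares empirical and population training at rate $D^{-1/2}$. The rate $1/D$ is characteristic of leave-one-out stability \cite{bousquet,hardt}, and we use the leave-one-out identity from that literature. For non-smooth losses, however, the worst-case stability of gradient descent need not improve with $D$ at all \cite{bassily}.

The closest results in statistics concern non-smooth estimating equations. Linearization with a remainder of order $D^{-3/4}$, up to logarithms, goes back to Bahadur \cite{bahadur,he}. For linear quantile regression, the bias is bounded by $1/D$ up to logarithms in \cite{volgushev}, and its leading term is computed in \cite{franguridi}. These results concern exact estimators and do not describe the iterates of a non-convex optimization. Differentiating a jump formally, which suggests our surface term, is a familiar heuristic \cite{phillips}. The trace formula in Theorem~\ref{thm:late} is classical for minimizers of smooth models \cite{takeuchi,murata}. To our knowledge, no $\cO(1/D)$ comparison with population training was previously known for deep ReLU networks trained by full-batch gradient descent.

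We borrow two further ideas. One is that the gradient descent map is nonsingular for most learning rates, which is proved for piecewise analytic networks in \cite{craciun}. The other is the approximate conservation of the balance between incoming and outgoing weights \cite{du}.

\section{The $1/D$ law}

The examples $\xi_1,\dots,\xi_D$ are independent with law $\mu$, and the initialization $\theta_0=\bt_0\in\R^P$ is fixed. Let $g(\theta,\xi)$ be the gradient on one example, and put $G(\theta)=\E[g(\theta,\xi)]$ and $\tilde g=g-G$. Empirical and population training are
\begin{equation}
\theta_{t+1}=\theta_t-\frac{\eta_t}{D}\sum_{a=1}^Dg(\theta_t,\xi_a),\qquad \bt_{t+1}=\bt_t-\eta_tG(\bt_t).
\end{equation}
For a test metric $\ell(\theta)$ we write $L_t(D)=\E[\ell(\theta_t)]$ and $L_t(\infty)=\ell(\bt_t)$. All functions are Borel on Euclidean spaces and all measures are completed, so the sets and suprema below are measurable. Proofs are deferred to the supplement.

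\subsection{Discontinuous gradients}
We call training \emph{$K$-regular} up to time $T\le\infty$ if, for each $t\le T$, we have $|\bt_t|\le K$ and the following hold on the ball $B(\bt_t,1/K)$.
\begin{itemize}
\item[(R1)] $|g|\le K$. The derivatives $\nabla G$ and $\nabla\ell$ exist, are bounded by $K$, and are $K$-Lipschitz.
\item[(R2)] For each ball $B\subset B(\bt_t,1/K)$ of radius $r$, the set
\[
\Xi_B=\{\xi:\ g(\cdot,\xi)\text{ is not $K$-Lipschitz on }B\}
\]
satisfies $\mu(\Xi_B)\le Kr$.
\end{itemize}
Let $H_t=\nabla G(\bt_t)$. The linear response of the weights at time $t$ to a gradient error at time $s<t$ is $-R_{ts}$, where
\begin{equation}
R_{ts}=\eta_s\,(I-\eta_{t-1}H_{t-1})\cdots(I-\eta_{s+1}H_{s+1}).
\end{equation}

\begin{thm}\label{thm:main}
Let training be $K$-regular up to time $T\le\infty$. Suppose that $|\ell|\le K$ everywhere and that $\sum_{s<t}\|R_{ts}\|\le\chi$ for all $t\le T$. Then
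\[
\sup_{t\le T}|L_t(D)-L_t(\infty)|\le \frac{C}{D},
\]
where $C$ depends only on $K$, $P$ and $\chi$. Moreover, $\sup_{t\le T}\E[\min(1,|\theta_t-\bt_t|^k)]=\cO(D^{-k/2})$ for every $k\ge2$.
\end{thm}

The response condition is automatic for finite $T$. For polynomial models on bounded data the sets $\Xi_B$ are empty, so we recover the gradient descent result of \cite{bahri} for such data. The number of steps does not enter $C$. The theorem therefore also applies to arbitrarily many small steps and to unbounded training times.

\subsection{ReLU networks}\label{sec:relu}
The remaining theorems use a constant learning rate $\eta$ and the following setting.

\emph{Network.} The model is a finite feedforward graph of ReLU units. Each preactivation and output is an affine function of the input and of earlier activations, with coefficients polynomial in $\theta$. This includes fully connected, convolutional and residual networks, leaky ReLUs and max pooling. The \emph{gates} of an example are the indicators of its positive preactivations. The training objective is a smooth nonnegative function of output and label, with optional weight decay. As in backpropagation, $g$ is its gradient with the gates held fixed.

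\emph{Data.} The law $\mu$ is a finite mixture. In each component, a point $u$ is drawn from a Lipschitz density on a simplex in $\R^m$, where $m\ge0$ may vary between components. The input is an affine function of $u$, and the label is a Lipschitz function of $u$. This allows piecewise linear data manifolds of any dimension, atoms, overlapping classes, ReLU teachers and finitely supported label noise.

\emph{Test metric.} The function $\ell$ is the population training objective, the population value of another smooth nonnegative loss, or the classification error. In the last case the label is constant on each component, and ties are broken by a fixed rule.

\subsubsection{The exponent}
\begin{thm}\label{thm:relu}
There is an open set $\Omega\subset\R^P$ of full Lebesgue measure, independent of the densities and label functions, such that $\bt_0,\dots,\bt_T\in\Omega$ with $T$ finite implies
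\[
L_T(D)-L_T(\infty)=\cO(D^{-1}).
\]
For all but countably many $\eta>0$, the entire population trajectory lies in $\Omega$ for almost every $\theta_0$.
\end{thm}

Full-batch training is the hard case at fixed $T$. Under SGD with batches of fixed size $n$ drawn with replacement, no example is reused with probability at least $1-(nT)^2/(2D)$. Conditional on that event, training has exactly its infinite-data law. The rate $\cO(1/D)$ follows at once for any model and any bounded metric.

\subsubsection{The coefficient}
The influence of one example, and its covariance, are
\begin{equation}
\psi_t(\xi)=-\sum_{s<t}R_{ts}\,\tilde g(\bt_s,\xi),\qquad \Gamma_t=\E[\psi_t\psi_t^\top].
\end{equation}
We identify an example with its point $u$. Let $\cK_t$ be the set of interior points of the simplices at which the gates under $\bt_t$ are not locally constant. Near almost every $\zeta\in\cK_t$, this set is a hyperplane with a unit normal $\nu$. Changing the weights to a nearby $\theta$ displaces it by an amount $\tau(\theta,\zeta)$ along $\nu$. Let $J(\zeta)$ be the jump of $g(\bt_t,\cdot)$ at $\zeta$ in the direction $\nu$. Define
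\begin{equation}\label{eq:beta}
\beta_t=\E\big[\nabla_\theta g(\bt_t,\xi)\,\psi_t(\xi)\big]-\int_{\cK_t}J(\zeta)\,\big(\nabla_\theta\tau(\bt_t,\zeta)\cdot\psi_t(\zeta)\big)\,p(\zeta)\,dS(\zeta).
\end{equation}
Here $\nabla_\theta g$ is taken with fixed gates, $p$ is the density times the mixture weight, and $dS$ is $(m-1)$-dimensional measure in each component. Finally, put
\begin{equation}
b_t=-\sum_{s<t}R_{ts}\Big(\beta_s+\tfrac12\nabla^2G(\bt_s):\Gamma_s\Big),\qquad
c_T=\nabla\ell(\bt_T)\cdot b_T+\tfrac12\nabla^2\ell(\bt_T):\Gamma_T,
\end{equation}
where the colon contracts the two derivative indices.

\begin{thm}\label{thm:coef}
Let $\bt_0,\dots,\bt_T\in\Omega$, and let the densities and label functions be $C^2$ on the closed simplices. Suppose that $\cK_s\cap\cK_t$ has zero surface measure whenever $s<t<T$. Then
\[
L_T(D)=L_T(\infty)+\frac{c_T}{D}+\cO\big(D^{-3/2}\log^3D\big).
\]
\end{thm}

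The surface term in \eqref{eq:beta} has a simple origin. Each example moves the weights by order $1/D$. With probability of order $1/D$, this switches one of its own gates and changes its gradient by order one. The example can also trigger a cascade of switches in other examples. The proof shows that the mean effect of this cascade is already contained in the population matrices $H_t$.

\subsection{Late times}
Rare datasets can make the loss diverge at late times \cite{bahri}. We therefore cap $\ell$ here at any constant greater than $\sup_t\ell(\bt_t)$.

Without weight decay, a fully connected ReLU network has one rescaling symmetry for each of its $N$ hidden units. The generator $E_j$ of the $j$th symmetry is diagonal. It equals $1$ on the incoming weights and bias of unit $j$, $-1$ on its outgoing weights, and $0$ elsewhere.

\begin{thm}\label{thm:late}
Suppose that the population trajectory lies in $\Omega$ and converges to $\theta_*\in\Omega$. Let every nonzero eigenvalue of $H_*=\nabla G(\theta_*)$ lie in $(0,2/\eta)$. Assume one of the following.
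\begin{itemize}
\item[(a)] $H_*$ is invertible. In this case put $T_D=\infty$.
\item[(b)] The network is fully connected, there is no weight decay, and $E_1\theta_*,\dots,E_N\theta_*$ form a basis of $\ker H_*$. In this case put $T_D=D^2/\log^5D$.
\end{itemize}
Then $\sup_{t\le T_D}|L_t(D)-L_t(\infty)|=\cO(D^{-1})$. If $\ell$ is the population training objective, then
\[
D\,\big(L_t(D)-L_t(\infty)\big)\longrightarrow\tfrac12\Tr(H_*^+\Sigma_*),\qquad \Sigma_*=\E[g(\theta_*,\xi)g(\theta_*,\xi)^\top],
\]
as $t,D\to\infty$ in any manner with $t\le T_D$. Here $H_*^+$ is the pseudoinverse.
\end{thm}

The limit is positive unless $\Sigma_*=0$, so outside that case the exponent is exactly one. The uniform bound also covers metrics that are not stationary at $\theta_*$, such as classification error. For these, a bound on the variance of the weights would give only $D^{-1/2}$.

\section{Examples}

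\subsection{The surface term matters}
Take $f(x)=(x-\theta)_+$ with $x$ uniform on $[0,2]$, label $y=1$, and training and test loss $\frac12(f-y)^2$. Then $G(\theta)=\theta(2-\theta)/4$ on $(0,2)$. Start at $\theta_0=1$ with $0<\eta<1$. The boundary moves to $\bt_1=1-\eta/4$, where $J=\nabla_\theta\tau=1$, $p=1/2$ and $\psi_1=\eta/4$. The surface term contributes $-\eta/8$ to $\beta_1$. Omitting it changes $c_2$ by $\eta^2G(\bt_1)/8\neq0$.

\subsection{Teacher-student models}
Consider a teacher $\theta_*\in\Omega$ with one hidden layer, and a student of the same size trained with loss $\frac12(f-y)^2$. Let the inputs have a positive Lipschitz density on a full-dimensional simplex, and add symmetric label noise $\pm\varsigma$. Suppose that the teacher's output weights are nonzero and that its $N$ hyperplanes are distinct and cross the interior of the simplex.

Then $H_*=\E[\nabla f\nabla f^\top]$ and $\Sigma_*=\varsigma^2H_*$. A vector in $\ker H_*$ leaves $f$ unchanged to first order. Comparing the two sides of each hyperplane shows that it does so for each unit separately, so it is a combination of the $E_j\theta_*$. For $\eta<2/\|H_*\|$, inequality \eqref{eq:contract} below shows that nearby initializations converge to a nearby critical point, which is a rescaled teacher. For all but countably many such $\eta$, Theorem~\ref{thm:late}(b) applies to almost all of these initializations. It gives
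\[
L_t(D)-L_t(\infty)\sim\frac{\varsigma^2(P-N)}{2D}.
\]

\subsection{Failures of the law}
Some initializations must be excluded. Take $f=(\theta)_+$ with loss $\frac12(f-y)^2$ and with $y\in\{0,-2\}$ equally likely. Let $0<\eta<1$ and $\theta_0=\eta/(1-\eta)$. Then $\theta_1=\eta(1+\bar y)$, where $\bar y$ is the sample mean, and $L_1(D)-L_1(\infty)\sim\eta/\sqrt{2\pi D}$.

The response condition in Theorem~\ref{thm:main} cannot be dropped either. Take the loss $\theta^4/4-\xi\theta$ with $\xi=\pm1$ equally likely, $\theta_0=0$ and $\eta\le1/3$. Then $\theta_t^3$ converges to the sample mean of $\xi$, and the excess loss at convergence has order $D^{-2/3}$.

\section{Discussion}
The variance-limited exponent survives discontinuous gradients, because an example rarely lies close enough to a boundary to switch its own gates. The coefficient records these rare events. At late times the law is controlled by the linear response of population training, which can remain bounded however many steps are taken.

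\subsection{Limitations}
Our constants depend on $P$ and on the initialization, and we have not shown that they are integrable over a random initialization. The data are bounded. The motion of the boundaries in Theorem~\ref{thm:coef} and the convergence in Theorem~\ref{thm:late} are hypotheses on population training, which we verify only in examples. We do not treat width scaling or the resolution-limited regimes.

\section{Outlook}
Discrete steps on a non-smooth loss need not come to rest, and their residual motion can slowly unbalance a ReLU unit. This is why Theorem~\ref{thm:late}(b) stops short of $D^2$ steps, and it would be interesting to know what happens afterwards. Tracking the dependence of our bounds on $P$ could also help to locate the crossover to resolution-limited scaling.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\Large Supplemental Material}\end{center}

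Throughout, $D$ is large and
\[
\eps=D^{-1/2}\log D,\qquad Z(\theta)=\frac1D\sum_{a=1}^D\tilde g(\theta,\xi_a),\qquad \Delta_t=\theta_t-\bt_t .
\]
An event is \emph{negligible} if its probability is $\cO(D^{-j})$ for every $j$. Positive constants $c,C$ may change from line to line. They never depend on $D$, nor on $t$ within the range considered.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We may assume $K,\chi\ge1$. Fix $0<\delta\le1/(14\chi)$, and let $\cN=\bigcup_{t\le T}B(\bt_t,1/(2K))$.

\subsection{Rough balls}
For each power of two $k$ with $1\le k\le D^{3/4}$, let $\cB_k$ consist of the balls of radius $2k/D$ that meet $\cN$ and are centered on the lattice $\frac{k}{D\sqrt P}\mathbb Z^P$. There are $\cO(D^P)$ such balls. For $\theta\in\cN$, let $B_k(\theta)\in\cB_k$ have the center nearest to $\theta$, with ties broken by a fixed rule. Then
\[
B(\theta,k/D)\subset B_k(\theta)\subset B_{4k}(\theta).
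\]
For a ball $B$, let $n_B$ be the number of training examples in $\Xi_B$, and put
\[
Z_B(\theta)=\frac1D\sum_ag(\theta,\xi_a)\one_{\Xi_B}(\xi_a)-\E[g(\theta,\xi)\one_{\Xi_B}(\xi)].
\]
Call $B\in\cB_k$ \emph{rough} if $n_B>4Kk$ or $\sup_B|Z_B|>\delta k/D$. Roughness depends only on the training examples that fall in $\Xi_B$.

\begin{lemma}\label{lem:ball}
Each $B\in\cB_k$ is rough with probability at most $Ce^{-ck}$. The oscillation of $Z-Z_B$ on $B$ exceeds $\delta k/D$ with probability at most $Ce^{-cD}$.
\end{lemma}
\begin{proof}
By (R2), $\E[n_B]\le2Kk$, so Chernoff's bound handles the count. Cover $B$ by $\cO(\rho^{-P})$ balls $B'$ of radius $\rho k/D$ centered in $B$, where $\rho$ is a small constant. At each center, $DZ_B$ is a sum of independent bounded centered vectors with total variance at most $2K^3k$. By the Bernstein and Chernoff bounds, with probability at least $1-Ce^{-ck}$, we have $|Z_B|\le\rho k/D$ at every center and $n_{B'}\le2K\rho k$ for every $B'$. Separating the examples inside and outside $\Xi_{B'}$ shows that $Z_B$ then differs on $B'$ from its central value by at most $(2K+6K^2)\rho k/D$. A small enough $\rho$ proves the first claim.

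The function $Z-Z_B$ is $2K$-Lipschitz on $B$. Its increment between two centers is an average of $D$ independent centered vectors of size $\cO(k/D)$. Hoeffding's inequality bounds all these increments by $\rho k/D$ with probability at least $1-Ce^{-cD}$. The oscillation is then at most $(1+4K)\rho k/D$.
\end{proof}

Let $\cE$ be the event on which the following three statements hold: no ball with $k\ge\log^2D$ is rough; every ball satisfies the oscillation bound of Lemma~\ref{lem:ball}; and $|Z|\le\eps/2$ at all centers of $\cB_1$. This event is symmetric in the examples. Its complement is negligible, by Lemma~\ref{lem:ball}, Hoeffding's inequality and a union bound.

Let $\kappa(\theta)$ be the largest $k$ for which $B_k(\theta)$ is rough, or $0$ if there is none. On $\cE$ we have $\kappa<\log^2D$ and
\begin{equation}\label{eq:rough}
D|Z(\theta')-Z(\theta)|\le6\delta\big(D|\theta'-\theta|+1+\kappa(\theta)\big)\qquad\text{for }\theta\in\cN,\ |\theta'-\theta|\le D^{-1/3}.
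\end{equation}
To see this, take the least power of two $k\ge1$ that exceeds both $\kappa(\theta)$ and $D|\theta'-\theta|$. The ball $B_k(\theta)$ contains both points and is not rough, so the left side is at most $3\delta k$. Comparing with the nearest center of $\cB_1$ also gives $\sup_\cN|Z|\le\eps$ on $\cE$.

\subsection{Comparing two runs}
Let $W$ be the strictly lower triangular matrix with entries $W_{ts}=\|R_{ts}\|$. The nonnegative matrix $V=\sum_{j\ge0}(W/(2\chi))^jW$ has row sums at most $2\chi$. If a sequence satisfies $y\le W(7\delta y+x)$ entrywise with $x,y\ge0$, then iteration gives $y\le Vx$. Put
\[
\kappa_t=\kappa(\theta_t),\qquad \sigma_t=\sum_{s<t}V_{ts}\kappa_s .
\]

\begin{lemma}\label{lem:compare}
Let $\theta'_t$ be the run from $\theta_0$ that uses the gradient $G+Z'_s$ at step $s$, where $D\sup_\cN|Z'_s-Z|\le M\le\log^3D$. On $\cE$, for all $t\le T$,
\[
|\theta'_t-\bt_t|\le2\chi\eps,\qquad D|\theta'_t-\theta_t|\le2\chi(M+1)+\sigma_t .
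\]
\end{lemma}
\begin{proof}
With $r_s(\theta)=G(\theta)-G(\bt_s)-H_s(\theta-\bt_s)$, unrolling the updates gives
\begin{equation}\label{eq:duhamel}
\theta'_t-\bt_t=-\sum_{s<t}R_{ts}\big[Z'_s(\theta'_s)+r_s(\theta'_s)\big].
\end{equation}
The function $r_s$ vanishes at $\bt_s$ and is $\cO(\eps)$-Lipschitz on $B(\bt_s,2\chi\eps)$. As long as the earlier iterates lie in these balls, we therefore have
\begin{align}
|\theta'_t-\bt_t|&\le\sum_{s<t}W_{ts}\big(|Z'_s(\theta'_s)|+\delta|\theta'_s-\bt_s|\big),\label{eq:one}\\
|\theta'_t-\theta_t|&\le\sum_{s<t}W_{ts}\big(|Z'_s(\theta'_s)-Z(\theta_s)|+\delta|\theta'_s-\theta_s|\big).\label{eq:two}
\end{align}
The right side of \eqref{eq:one} is at most $\chi(\eps+M/D+2\chi\delta\eps)\le2\chi\eps$. Induction proves the first claim, which also applies to $\theta_t$ itself. By \eqref{eq:rough} and \eqref{eq:two}, the sequence $y_t=D|\theta'_t-\theta_t|$ satisfies $y\le W(7\delta y+M+1+\kappa)$. This gives the second claim.
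\end{proof}

\subsection{The trajectory rarely visits rough balls}
Lemma~\ref{lem:ball} cannot be applied directly at $\theta_t$, which depends on the data. The next lemma deals with this dependence.

\begin{lemma}\label{lem:resample}
For all $t\le T$, $\E[\kappa_t\one_\cE]\le C$ and $\E[\sigma_t\one_\cE]\le C$.
\end{lemma}
\begin{proof}
Fix a power of two $k<\log^2D$ and a ball $B\in\cB_k$ with center $o_B$. Consider the event
\[
A_B=\cE\cap\{\kappa_t=k,\ \sigma_t\le4\chi k,\ B_k(\theta_t)=B\}.
\]
On $A_B$, the ball $B$ is rough and the larger ball $B_{4k}(\theta_t)$ is not. Since $\Xi_B$ increases with $B$, it follows that $n_B\le16Kk$.

Draw an independent dataset $(\xi'_a)$ and define
\[
\xi^B_a=\begin{cases}\xi'_a&\text{if }\xi_a\in\Xi_B\text{ or }\xi'_a\in\Xi_B,\\ \xi_a&\text{otherwise.}\end{cases}
\]
Given any value of $\xi_a$ in $\Xi_B$, the variable $\xi_a^B$ has law $\mu$. Given only that $\xi_a\notin\Xi_B$, it again has law $\mu$. Thus $(\xi^B_a)$ is an i.i.d.\ sample from $\mu$ that is \emph{independent of whether $B$ is rough for the original data}. Let $\theta^B_t$ be the result of training on it.

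By Markov's inequality, with probability at least $1/2$ there are at most $4Kk$ of the $\xi'_a$ in $\Xi_B$. This event is independent of $A_B$. When both occur, $(\xi_a)$ and $(\xi^B_a)$ differ in at most $20Kk$ places. Lemma~\ref{lem:compare} with $M=40K^2k$ then gives $|\theta^B_t-o_B|\le Ck/D$. Hence
\begin{align*}
\Prob(A_B)&\le2\,\Prob\big(B\text{ is rough},\ |\theta^B_t-o_B|\le Ck/D\big)\\
&=2\,\Prob(B\text{ is rough})\,\Prob\big(|\theta_t-o_B|\le Ck/D\big).
\end{align*}
Any point is within $Ck/D$ of only boundedly many centers of $\cB_k$. Summing over $B$ and using Lemma~\ref{lem:ball}, we obtain
\[
\Prob(\cE,\ \kappa_t=k,\ \sigma_t\le4\chi k)\le Ce^{-ck}.
\]
Since $\kappa_t\le\sigma_t/(4\chi)+\kappa_t\one\{\sigma_t\le4\chi\kappa_t\}$, this implies
\[
\E[\kappa_t\one_\cE]\le\tfrac12\max_{s<t}\E[\kappa_s\one_\cE]+C\sum_kke^{-ck},
\]
with the maximum taken to be zero at $t=0$. Induction bounds the left side uniformly in $t$. The bound for $\sigma_t$ follows from the row sums of $V$.
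\end{proof}

\subsection{Variance and bias}
Apply \eqref{eq:rough} at $\bt_s$ and insert the result in \eqref{eq:one}. On $\cE$ this gives
\[
|\Delta_t|\le\sum_{s<t}V_{ts}\big(|Z(\bt_s)|+2\eps^2\big).
\]
Each $Z(\bt_s)$ is an average of independent bounded centered vectors. Minkowski's inequality therefore yields
\begin{equation}\label{eq:moments}
\E[|\Delta_t|^k\one_\cE]\le C_kD^{-k/2},
\end{equation}
with $C_k$ independent of $\delta$. This proves the moment claim.

Next replace $\xi_1$ by an independent copy, and mark the quantities of the new dataset with primes. Apply Lemma~\ref{lem:compare} with the new dataset as the reference. On $\cE'$, the point $\theta_t$ lies in the ball of radius $(C+\sigma'_t)/D$ about $\theta'_t$. This ball and the event $\cE'$ are independent of $\xi_1$. By (R1), (R2) and Lemma~\ref{lem:resample},
\[
\E\big[|\tilde g(\theta_t,\xi_1)-\tilde g(\theta'_t,\xi_1)|\one_{\cE'}\big]\le\frac CD\,\E[(1+\sigma'_t)\one_{\cE'}]\le\frac CD .
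\]
Independence also gives $\E[\tilde g(\theta'_t,\xi_1)\one_{\cE'}]=0$. The complements of $\cE$ and $\cE'$ are negligible, and $\tilde g(\theta_t,\xi_1)$ is bounded on $\cE\cup\cE'$. By symmetry,
\begin{equation}\label{eq:bias}
\big|\E[Z(\theta_t)\one_\cE]\big|=\big|\E[\tilde g(\theta_t,\xi_1)\one_\cE]\big|\le C/D.
\end{equation}
Finally, expand $\ell$ at $\bt_t$. Using \eqref{eq:duhamel}, \eqref{eq:moments}, \eqref{eq:bias} and $|r_s(\theta_s)|\le K|\Delta_s|^2$, we find
\begin{equation}\label{eq:final}
|L_t(D)-L_t(\infty)|\le\frac CD\Big(1+\sum_{s<t}|R_{ts}^\top\nabla\ell(\bt_t)|\Big).
\end{equation}
The sum is at most $K\chi$. \qed

\section{Proof of Theorem \ref{thm:relu}}\label{app:relu}
Fix a mixture component. For each assignment of the gates, the preactivations and the pairwise differences of outputs are affine functions of $u$, with coefficients polynomial in $\theta$. List all these functions, together with the constant $1$ and the affine functions defining the facets of the simplex. Their coefficient vectors form the rows of a matrix $Q(\theta)$ with $m+1$ columns. The signs of the entries of $Q(\theta)(u,1)$ determine the true gates, unit by unit, and then the predicted class.

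Let $\Omega$ be the set of $\theta$ at which, in every component, each minor of $Q$ that is not the zero polynomial is nonzero. It is open and has full measure.

\begin{lemma}\label{lem:regular}
Conditions (R1) and (R2) hold near each point of $\Omega$, with constants uniform on compact subsets. If the densities and label functions are $C^2$, then $G$ and $\ell$ are $C^3$ on $\Omega$.
\end{lemma}
\begin{proof}
Work in a small closed ball in $\Omega$, on which every minor has constant sign. Each row is either identically zero or has norm bounded below. On a ball $B(\theta,r)$, the gates of $u$ are constant unless some nonzero row satisfies $|Q_j(\theta)(u,1)|\le Cr$. This has probability $\cO(r)$. With the gates fixed, $g$ is smooth in $\theta$. This proves (R2), and $g$ is clearly bounded.

Components with $m=0$ have constant signs, so their contributions are smooth. For $m\ge1$, the zero sets of the rows cut the simplex into polytopes. Each vertex solves $m$ independent linear equations, so it is analytic in $\theta$ by Cramer's rule. The value of any row at a vertex is a ratio of minors, and so has constant sign. Each face is the convex hull of the vertices whose sign vectors are compatible with its own. The faces and their incidences are therefore independent of $\theta$. Barycentric subdivision gives a triangulation with fixed combinatorics, analytic vertices, and a fixed sign vector in the interior of each piece.

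Consequently, $G$ and $\ell$ are finite sums of integrals $\int_{S(\theta)}\varphi(\theta,u)\,du$ over analytically moving simplices. The integrand is smooth in $\theta$, and it and its $\theta$-derivatives are Lipschitz in $u$. By the transport formula, the derivative of such an integral is the integral of $\partial_\theta\varphi$ over $S(\theta)$, plus the boundary integral of $\varphi$ times the normal velocity. Pulling both integrals back to a fixed simplex shows that they are Lipschitz in $\theta$. They are $C^2$ when the data are $C^2$.
\end{proof}

For finite $T$ the iterates lie in a deterministic bounded set, because $g$ is locally bounded uniformly in $\xi$. We may thus cap $\ell$ without changing $L_T(D)$. Lemma~\ref{lem:regular} and Theorem~\ref{thm:main} prove the first claim.

For the second claim, each $\theta\in\Omega$ belongs to at most $P$ of the sets
\[
\{\theta\in\Omega:\det(I-\eta\nabla G(\theta))=0\},\qquad \eta>0.
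\]
Hence only countably many of these sets have positive measure. For any other $\eta$, the map $\theta\mapsto\theta-\eta G(\theta)$ is a local $C^1$ diffeomorphism on an open set of full measure. Preimages of null sets under this map are null. The iterated preimages of $\R^P\setminus\Omega$ therefore have a null union. \qed

\section{Proof of Theorem \ref{thm:coef}}

\subsection{Forced runs}
We strengthen the statement so that it can be proved by induction. For a set of indices $\mathcal I$ and a deterministic sequence $v=(v_s)_{s<T}$, let $\theta^{\mathcal I}_t[v]$ be the run that uses, at step $s$, the gradient
\[
G(\theta)+\frac1D\sum_{a\notin\mathcal I}\tilde g(\theta,\xi_a)+\frac{v_s}{D}.
\]
All estimates are uniform over $|\mathcal I|\le M$ and $|v|,|v'|\le M$, for each fixed $M$. These runs are deterministically bounded, so negligible events may be ignored in expectations. Put $h=2\chi\eps$. By Lemma~\ref{lem:compare}, the bounds
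\begin{equation}\label{eq:crude}
|\theta^{\mathcal I}_t[v]-\bt_t|\le h,\qquad |\theta^{\mathcal I}_t[v]-\theta^{\mathcal I}_t[v']|\le C\eps^2
\end{equation}
hold simultaneously for all $t,v,v'$ outside a negligible event. Whether they hold depends only on the examples outside $\mathcal I$. Define
\[
\omega^{\mathcal I}_t[v]=\sup_{|v'-v|\le M\eps}|\theta^{\mathcal I}_t[v']-\theta^{\mathcal I}_t[v]|.
\]
We prove by induction on $t\le T$, for all $M$ at once, that
\begin{align}
\E\big[\omega^{\mathcal I}_t[v]\big]&=\cO(\eps^3),\label{eq:rigid}\\
\E\big[\theta^{\mathcal I}_t[v]\big]&=\bt_t+\frac1D\Big(b_t-\sum_{s<t}R_{ts}v_s\Big)+\cO(\eps^3).\label{eq:mean}
\end{align}
Both are trivial at $t=0$. Assume that they hold at time $t$.

\subsection{Removing one example}
Fix $a\notin\mathcal I$ and let $\mathcal I'=\mathcal I\cup\{a\}$. The example $\xi_a$ acts as a forcing on the others:
\begin{equation}\label{eq:cavity}
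\theta^{\mathcal I}_t[v]=\theta^{\mathcal I'}_t[v+\hat v],\qquad \hat v_s=\tilde g(\theta^{\mathcal I}_s[v],\xi_a)\quad(s<t).
\end{equation}
For a fixed example $\zeta$, put $w(\zeta)=(\tilde g(\bt_s,\zeta))_{s<t}$. Both $\hat v$ and $w$ are extended by zero for $s\ge t$. Abbreviate
\[
\theta=\theta^{\mathcal I}_t[v],\qquad \vartheta=\theta^{\mathcal I'}_t[v],\qquad \vartheta(\zeta)=\theta^{\mathcal I'}_t[v+w(\zeta)],\qquad \omega(\zeta)=\omega^{\mathcal I'}_t[v+w(\zeta)],
\]
using a larger $M$ for the runs indexed by $\mathcal I'$. The last three quantities are independent of $\xi_a$. We work on the event that \eqref{eq:crude} holds for $\mathcal I'$. There $|\theta-\vartheta|=\cO(\eps^2)$ for every value of $\xi_a$. The induction hypothesis gives, uniformly in $\zeta$,
\begin{equation}\label{eq:resp}
\E[\omega(\zeta)]=\cO(\eps^3),\qquad \E[\vartheta(\zeta)-\vartheta]=\psi_t(\zeta)/D+\cO(\eps^3).
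\end{equation}

Call an example \emph{settled at time $s$} if its gates are constant on $B(\bt_s,h)$. The unsettled examples have measure $\cO(\eps)$. If $\xi_a=\xi$ is settled at all times $s<t$, then $|\hat v-w(\xi)|=\cO(\eps)$, so $|\theta-\vartheta(\xi)|\le\omega(\xi)$. Thus
\begin{equation}\label{eq:cond}
\E[\theta-\vartheta\mid\xi_a=\xi]=\psi_t(\xi)/D+\cO(\eps^3).
\end{equation}
For the other values of $\xi$ the error is $\cO(\eps^2)$, so its integral is again $\cO(\eps^3)$.

We can now compute the second moment. Let $\Delta=\theta-\bt_t$ and $\bar\psi=D^{-1}\sum_{a\notin\mathcal I}\psi_t(\xi_a)$. By (R2), increments of $g$ within $B(\bt_s,h)$ have second moment $\cO(\eps)$. Apply Bernstein's inequality on a $1/D$-net of this ball, and \eqref{eq:rough} between net points. Outside a negligible event this gives the Bahadur-type bound
\[
\sup_{B(\bt_s,h)}|Z-Z(\bt_s)|=\cO(\eps^{3/2}).
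\]
Hence $|\Delta-\bar\psi|=\cO(\eps^{3/2})$ by \eqref{eq:duhamel}. Symmetry, \eqref{eq:cond} and $\E[\psi_t]=0$ give $\E[\Delta\bar\psi^\top]=\Gamma_t/D+\cO(\eps^3)$. Expanding $(\Delta-\bar\psi)(\Delta-\bar\psi)^\top$ now yields
\begin{equation}\label{eq:second}
\E[\Delta\Delta^\top]=\Gamma_t/D+\cO(\eps^3).
\end{equation}

\subsection{Examples near a boundary}
Let $t<T$. Consider the hyperplanes defined by the rows of $Q(\bt_s)$ for $s\le t$. Choose $C_0$ so that, for weights in $B(\bt_s,h)$, a row can vanish in the simplex only within distance $C_0h$ of its hyperplane. Rows with zero linear part have constant sign and play no role.

An example that is unsettled at time $t$ lies on a fiber $\{\zeta+r\nu:|r|\le C_0h\}$ normal to one of these hyperplanes $\cH$, with $\zeta\in\cH$. Suppose that $\zeta$ is farther than $2C_0h$ from all the other hyperplanes. Then only the rows defining $\cH$ can change sign on the fiber. Rows that are proportional at a point of $\Omega$ remain proportional nearby, since their $2\times2$ minors vanish identically. In particular $\cH$ is not a facet of the simplex, apart from a null set of examples, because facets do not move.

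At each time, then, the gates on the fiber are determined by the side of a single moving hyperplane. If they agree on the two sides, they are constant, since each gate assignment occupies a convex set of inputs. They disagree at time $t$, so a neighborhood of $\zeta$ in $\cH$ lies in $\cK_t$. By the hypothesis on $\cK_s\cap\cK_t$, they must agree at every time $s<t$. Thus, for $s<t$, the gates are constant over the whole fiber and all weights in $B(\bt_s,h)$.

Call these fibers \emph{clean}. They are disjoint, and their base points cover $\cK_t$ up to surface measure $\cO(\eps)$. Call the remaining unsettled examples \emph{corners}. Each corner is within $\cO(\eps)$ of one of finitely many affine subspaces of codimension two. We record one estimate for each type.
\begin{itemize}
\item[(i)] Let $\xi_a$ lie on the clean fiber through $\zeta$, and let $|v'-v|\le M\eps$. The forcing in \eqref{eq:cavity} for the run $\theta^{\mathcal I}[v']$ is within $\cO(\eps)$ of $v+w(\zeta)$. Hence $|\theta^{\mathcal I}_t[v']-\vartheta(\zeta)|\le\omega(\zeta)$. Neither $\vartheta(\zeta)$ nor $\omega(\zeta)$ depends on $r$. Outside an interval of $r$ of length $\cO(\omega(\zeta))$, the gates of $\xi_a$ at all these weights equal its gates at $\vartheta(\zeta)$.
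\item[(ii)] All the weights $\theta^{\mathcal I}_t[v']$ lie in $B(\vartheta,C\eps^2)$. The examples whose gates vary on this ball lie in finitely many slabs of width $\cO(\eps^2)$, which are independent of $\xi_a$. Each slab meets the corners in measure $\cO(\eps^3)$. Indeed, a subspace of codimension two has a normal vector orthogonal to the normal of the slab, and the corresponding corners have width $\cO(\eps)$ in that direction.
\end{itemize}

\subsection{The inductive step}
By (i), (ii) and \eqref{eq:resp}, the gates of $\xi_a$ vary over $\{\theta^{\mathcal I}_t[v']:|v'-v|\le M\eps\}$ with probability $\cO(\eps^3)$. Let $n$ be the number of examples for which this happens. The update rule gives
\[
\omega^{\mathcal I}_{t+1}[v]\le C\big(\omega^{\mathcal I}_t[v]+\eps/D+n/D\big).
\]
Taking expectations proves \eqref{eq:rigid} at time $t+1$.

For the mean, $\E[\tilde g(\vartheta,\xi_a)]=0$ by independence. Also, by \eqref{eq:cond},
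\[
\E[G(\theta)-G(\vartheta)]=H_t\E[\theta-\vartheta]+\cO(\eps^3)=\cO(\eps^3).
\]
It remains to compute $\E[g(\theta,\xi_a)-g(\vartheta,\xi_a)]$, which we split into three parts.

\emph{Settled examples.} The difference is $\nabla_\theta g(\bt_t,\xi_a)(\theta-\vartheta)+\cO(\eps^3)$. By \eqref{eq:cond}, these examples contribute $D^{-1}\E[\nabla_\theta g\,\psi_t]+\cO(\eps^3)$.

\emph{Corners.} The difference is $\cO(\eps^2)$ unless a gate changes, and it is always bounded. Corners have measure $\cO(\eps)$, so by (ii) they contribute $\cO(\eps^3)$.

\emph{Clean fibers.} By (i), we may use the gates at $\vartheta(\zeta)$ in place of those at $\theta$, at a cost $\cO(\omega(\zeta))$. These differ from the gates at $\vartheta$ exactly between the two crossing points, which are $\cO(\eps^2)$ apart. On that interval the jump and the density are $J(\zeta)+\cO(\eps)$ and $p(\zeta)+\cO(\eps)$. Elsewhere on the fiber the difference is $\cO(\eps^2)$. The integral over the fiber is therefore
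\[
-J(\zeta)p(\zeta)\big[\tau(\vartheta(\zeta),\zeta)-\tau(\vartheta,\zeta)\big]+\cO(\omega(\zeta)+\eps^3).
\]
The bracket equals $\nabla_\theta\tau(\bt_t,\zeta)\cdot(\vartheta(\zeta)-\vartheta)+\cO(\eps^3)$. Taking expectations with \eqref{eq:resp} and integrating over $\zeta$ gives $D^{-1}$ times the surface term of \eqref{eq:beta}, up to $\cO(\eps^3)$.

Altogether, $\E[\tilde g(\theta,\xi_a)]=\beta_t/D+\cO(\eps^3)$. Since $G$ is $C^3$, the update rule and \eqref{eq:second} give
\[
\E\big[\theta^{\mathcal I}_{t+1}[v]-\bt_{t+1}\big]=(I-\eta H_t)\E[\Delta]-\frac\eta D\Big(\beta_t+\tfrac12\nabla^2G(\bt_t):\Gamma_t+v_t\Big)+\cO(\eps^3).
\]
This is \eqref{eq:mean} at time $t+1$. To finish, take $\mathcal I=\emptyset$ and $v=0$, expand $\ell$ to second order at $\bt_T$, and insert \eqref{eq:mean} and \eqref{eq:second}. \qed

\section{Proof of Theorem \ref{thm:late}}
The closure of the population trajectory is a compact subset of $\Omega$, so training is $K$-regular for all time. At each point of $\Omega$, almost every example has locally constant gates. Thus $G$ is the gradient of the population objective there, and $H_*$ is symmetric. Convergence gives $G(\theta_*)=0$.

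In case (b), let $\Pi_\theta$ be the orthogonal projection onto the span of the $E_j\theta$. In case (a), let $\Pi_\theta=0$. Put $\Pi=\Pi_{\theta_*}$ and $\Pi^\perp=I-\Pi$. In case (b), a rescaling $\Lambda=\exp(\sum_j\alpha_jE_j)$ preserves the gates, and it preserves the output for every fixed assignment of the gates. Hence
\begin{equation}\label{eq:sym}
\Pi_\theta g(\theta,\xi)=0,\qquad g(\Lambda\theta,\xi)=\Lambda^{-1}g(\theta,\xi),\qquad \ell(\Lambda\theta)=\ell(\theta).
\end{equation}
The first two identities pass to $G$, and to $Z$ for any dataset.

\subsection{The population response}
The matrix $I-\eta H_*$ is a strict contraction on the range of $\Pi^\perp$, and $\Pi_\theta$ is smooth near $\theta_*$. Fix $\lambda<1$ larger than the contraction factor. There is then a ball $\mathcal U\subset\cN$ about $\theta_*$ such that
\begin{equation}\label{eq:contract}
|y+G(\theta-\eta y)-G(\theta)|\le\lambda|y|\qquad\text{if }\Pi_\theta y=0\text{ and }\theta,\ \theta-\eta y\in\mathcal U.
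\end{equation}
Taking $y=G(\bt_t)$ shows that $|G(\bt_t)|=\cO(\lambda^t)$. It follows that $|\bt_t-\theta_*|$ and $\|H_t-H_*\|$ are $\cO(\lambda^t)$. Since $\|I-\eta H_*\|\le1$, the products defining $R_{ts}$ are bounded, and telescoping gives
\begin{equation}\label{eq:R}
R_{ts}=\eta(I-\eta H_*)^{t-s-1}+\cO(\lambda^s)=\eta\Pi+\cO(\lambda^s+\lambda^{t-s}).
\end{equation}
In case (a) the row sums are bounded, and Theorem~\ref{thm:main} gives the uniform bound.

\subsection{Case (b) up to time $t_0=\lceil\log^2D\rceil$}
Let $\varphi$ be a smooth cutoff supported near $\theta_*$ with $\varphi(\theta_*)=1$, and put $A(\theta)=\Pi-\varphi(\theta)\Pi_\theta$. This matrix function is Lipschitz and vanishes at $\theta_*$. By \eqref{eq:sym}, for any dataset,
\begin{equation}\label{eq:subst}
R_{ts}Z(\theta)=\big(R_{ts}-\eta\Pi+\eta A(\theta)\big)Z(\theta).
\end{equation}
The matrix in parentheses has norm at most $C(\lambda^s+\lambda^{t-s}+|\theta-\bt_s|)$. For $s<t\le t_0$, redefine
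\[
W_{ts}=C(\lambda^s+\lambda^{t-s})+1/t_0 ,
\]
and let $\chi$ be a bound on its row sums, which can be chosen independently of $D$.

Substitute \eqref{eq:subst} in \eqref{eq:duhamel}. The remainders $r_s$, and the terms arising from the variation of $A$, have Lipschitz constants $\cO(\eps)=o(1/t_0)$. They are therefore absorbed by $\delta W_{ts}$. So \eqref{eq:one} and \eqref{eq:two} hold with the new $W$ whenever $Z'_s$ comes from another dataset. The proofs of Lemmas~\ref{lem:compare} and \ref{lem:resample}, and of \eqref{eq:moments} and \eqref{eq:bias}, use the dynamics only through these two inequalities. Those results, and hence \eqref{eq:final}, hold for $t\le t_0$. Invariance of $\ell$ gives $\Pi\nabla\ell(\theta_*)=0$. By \eqref{eq:R}, the sum in \eqref{eq:final} is then bounded.

\subsection{Case (b) after time $t_0$}
Work on $\cE$, with $\delta$ sufficiently small. Put $\hat G=G+Z$ and $z_t=D|\hat G(\theta_t)|$. At time $\lceil t_0/2\rceil$ we have $z_t=\cO(D\eps)$. From then on, as long as the iterates stay in $\mathcal U$, \eqref{eq:contract} and \eqref{eq:rough} give
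\begin{equation}\label{eq:z}
z_{t+1}\le\lambda z_t+D|Z(\theta_{t+1})-Z(\theta_t)|\le(\lambda+6\delta\eta)z_t+1+\kappa_t .
\end{equation}
By induction the steps have length $\cO(\eps)$, which justifies the use of \eqref{eq:rough}. It follows that $z_t\le C\log^2D$ for $t\ge t_0$. By Lemma~\ref{lem:resample}, the variable $Y=1+z_{t_0}+\kappa_{t_0}$ satisfies $\E[Y\one_\cE]\le C$.

We first show that the iterates do stay in $\mathcal U$. Let $q_j(\theta)=\theta\cdot E_j\theta$. By \eqref{eq:sym}, for $t\ge t_0$,
\[
q_j(\theta_{t+1})-q_j(\theta_t)=\eta^2q_j(\hat G(\theta_t))=\cO(D^{-2}\log^4D).
\]
Also $|G(\theta_t)|=\cO(\eps)$. The map $\theta\mapsto(\Pi^\perp G(\theta),q_1(\theta),\dots,q_N(\theta))$ has an invertible derivative at $\theta_*$, so we may take it to be bi-Lipschitz on $\mathcal U$. Therefore $|\theta_t-\theta_*|=\cO(1/\log D)$ for $t_0\le t\le T_D$, and the iterates cannot leave $\mathcal U$ in this period.

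We next remove the drift along the symmetry. By the implicit function theorem, we can write $\theta_t=\Lambda_t\phi_t$, where $\Lambda_t=I+o(1)$ is a rescaling and $\Pi(\phi_t-\theta_{t_0})=0$. Both factors are Lipschitz functions of $\theta_t$. Put $x_t=D|\phi_t-\theta_{t_0}|$, so that $x_{t+1}\le x_t+Cz_t$. Since $H_*$ is invertible on the range of $\Pi^\perp$,
\[
c\,x_t\le D|G(\phi_t)-G(\theta_{t_0})|\le2z_t+z_{t_0}+D|Z(\phi_t)-Z(\theta_{t_0})|.
\]
The bound $|Z|\le\eps$ gives $x_t=\cO(D\eps)$. We may therefore apply \eqref{eq:rough} at $\theta_{t_0}$, which improves this to $x_t\le C(z_t+Y)$. Using $Z(\theta_t)=\Lambda_t^{-1}Z(\phi_t)$ and applying \eqref{eq:rough} at $\theta_{t_0}$ again,
\[
D|Z(\theta_{t+1})-Z(\theta_t)|\le C\eps z_t+C\delta(x_t+x_{t+1}+Y)\le C\delta(z_t+Y).
\]
The constants here do not depend on $\delta$. For small $\delta$, the first inequality of \eqref{eq:z} now gives $z_t\le CY$, and hence $x_t\le CY$. Consequently,
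\begin{equation}\label{eq:frozen}
|\ell(\theta_t)-\ell(\theta_{t_0})|=|\ell(\phi_t)-\ell(\theta_{t_0})|\le CY/D\qquad(t_0\le t\le T_D).
\end{equation}
Since $|\ell(\bt_t)-\ell(\bt_{t_0})|=\cO(\lambda^{t_0})=o(1/D)$, taking expectations proves the uniform bound.

\subsection{The late-time coefficient}
Now let $\nabla\ell=G$ near the trajectory. In \eqref{eq:frozen}, both $\phi_t$ and $\theta_{t_0}$ are within $\cO(\eps)$ of the critical point $\theta_*$, so the bound gains a factor $\cO(\eps)$. In case (b) it therefore suffices to consider $t\le t_0$.

By \eqref{eq:duhamel}, \eqref{eq:moments} and \eqref{eq:bias}, the linear term $G(\bt_t)\cdot\E[\Delta_t\one_\cE]$ is $\cO(t\lambda^t/D)$. The Hessian of $\ell$ is Lipschitz, so as $t,D\to\infty$,
\[
D\big(L_t(D)-L_t(\infty)\big)=\tfrac D2\,\E[\Delta_t^\top H_*\Delta_t\one_\cE]+o(1).
\]
Equations \eqref{eq:duhamel} and \eqref{eq:rough}, together with \eqref{eq:subst} in case (b), give on $\cE$
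\[
\Big|\Delta_t-\frac1D\sum_a\psi_t(\xi_a)\Big|\le\sum_{s<t}W_{ts}\big(7\delta|\Delta_s|+2\eps^2\big).
\]
By \eqref{eq:moments}, the right side has $L^2$ norm at most $C\delta D^{-1/2}$ on $\cE$ for large $D$, with $C$ independent of $\delta$. Since $\delta$ is arbitrary,
\[
D\big(L_t(D)-L_t(\infty)\big)=\tfrac12\E[\psi_t^\top H_*\psi_t]+o(1).
\]
It remains to find the limit of $\Pi^\perp\psi_t$. Let $s_0=\lfloor t/2\rfloor$. For $s<s_0$, the matrix $R_{ts}$ is $R_{ts_0}$ times a bounded matrix, so $\Pi^\perp R_{ts}=\cO(\lambda^{t/2})$. For $s\ge s_0$, we use the first equality in \eqref{eq:R}. Condition (R2) gives $\tilde g(\bt_s,\cdot)\to g(\theta_*,\cdot)$ in $L^2(\mu)$, and $\eta\sum_{j\ge0}(I-\eta H_*)^j\Pi^\perp=H_*^+$. Hence $\Pi^\perp\psi_t\to-H_*^+g(\theta_*,\cdot)$ in $L^2(\mu)$, and $\E[\psi_t^\top H_*\psi_t]\to\Tr(H_*^+\Sigma_*)$. \qed

\end{document}
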